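# Interlacing for Damped Second-Order Systems and Passive MIMO Pole-Zero Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which poles and transmission zeros a passive second-order model with $p$ collocated inputs and outputs can have. The answer extends the Rayleigh–Cauchy interlacing theorem, together with its converse, to arbitrary damping. If gyroscopic forces are allowed, a pole-zero pattern is attainable if and only if the phases of the pole and zero polynomials differ by an amount between $0$ and $p\pi$ at every frequency. For symmetric damping, $p\ge2$ and non-real poles, exactly one further inequality is needed, on the real axis. In this case a single mass-spring chain with one damper, determined by the poles, attains every attainable set of zeros. No additional degrees of freedom are used. We then impose moment matching. Driving-point moments can be matched together with all poles and zeros if and only if a convex problem is feasible. Full matrix moments and their first derivatives can be matched at harmonic frequencies with $2p$ additional degrees of freedom per frequency. A three-mass chain illustrates the results.

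## I. Introduction

Flexible structures with collocated force actuators and velocity sensors are modeled by

$$M\ddot x+D\dot x+Kx=Bu,\qquad y=B^\top\dot x, \tag{1}$$

where $M,D,K\in\mathbb R^{n\times n}$ are symmetric positive definite and $B\in\mathbb R^{n\times p}$ has rank $p$. The transfer matrix is $W(s)=sB^\top(Ms^2+Ds+K)^{-1}B$. Its poles are the resonances of the structure, and its transmission zeros govern what collocated feedback can achieve [7], [8]. A useful reduced model should reproduce both and should remain a passive mechanical system.

Time-domain moment matching [2] yields families of reduced models whose free parameters can be used to place poles and zeros [3]. Cheng and Ionescu [1], see also [4], developed this approach for second-order systems. They obtain passive models, and separately they place poles and zeros of single-input single-output (SISO) models. They leave open the multiple-input multiple-output (MIMO) versions of pole-zero placement and of derivative matching. A basic question underlies these problems: *which poles and zeros can a passive MIMO second-order model have at all?*

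Without damping, the answer is classical. The zeros are the natural frequencies of the structure after $p$ constraints are imposed, so they interlace the poles [5]. Fan and Pall [6] proved that interlacing is also sufficient. With damping, the poles and zeros are complex and cannot be ordered. Williams [7] bounded the zeros under modal damping. Ram and Elhay [9] constructed symmetric quadratic pencils with two prescribed spectra for $p=1$, without definiteness constraints. The inverse problems in [10], [11] provide positive definite mass and stiffness matrices, but do not guarantee semidefinite damping in general. We know of no necessary and sufficient condition for damped MIMO systems.

*Contributions.* Theorem 1 answers the question for all passive models. Theorem 2 answers it for symmetric damping when $p\ge2$ and the poles are non-real, as they are in underdamped structures. Theorems 3 and 4 combine these results with moment matching.

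The main work lies in the sufficiency proofs. The necessity of the phase condition is elementary, and is in the spirit of Fan's results on arguments of dissipative matrices [12]. Our construction uses systems with a single damper, studied by Veselić [13], and a subspace on which two quadratic forms vanish. Such subspaces are familiar from higher-rank numerical ranges [14] and from intersections of two quadrics, see [15] and its references. The interpolation nodes that we use are related to those of Darlington synthesis [16], spectral-zero interpolation [17] and robust positive real synthesis [18].

Section II fixes the class of models. Section III solves the placement problem, and Section IV adds moment matching. An example is given in Section V and conclusions in Section VI. The longer proofs are collected in the Appendices.

*Notation.* $A^\top$ and $A^*$ are the transpose and the conjugate transpose. $A>0$ ($A\ge0$) means that $A$ is Hermitian and positive definite (semidefinite). Roots are counted with multiplicity. A real monic polynomial is *admissible* if its roots are nonzero and lie in $\operatorname{Re}s\le0$. It is *Hurwitz* if they lie in $\operatorname{Re}s<0$.

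## II. Preliminaries

### A. Passive Second-Order Models

For $1\le p\le\nu$, consider the real model

$$F_2\ddot\xi+F_1\dot\xi+F_0\xi=Gu,\qquad \psi=G^\top\dot\xi, \tag{2}$$

with $\xi(t)\in\mathbb R^\nu$ and $G\in\mathbb R^{\nu\times p}$ of rank $p$. Put $P(s)=F_2s^2+F_1s+F_0$ and $\widehat W(s)=sG^\top P(s)^{-1}G$.

**Definition 1.** The model (2) is *passive* if $F_2>0$, $F_0>0$ and $F_1+F_1^\top\ge0$. It is *reciprocal* if, in addition, $F_1=F_1^\top$.

The skew-symmetric part of $F_1$ represents gyroscopic forces. Let the columns of $V$ be a basis of $\ker G^\top$. The *pole polynomial* $a$ and the *zero polynomial* $b$ are the monic multiples of $\det P(s)$ and $\det V^\top P(s)V$. Their degrees are $2\nu$ and $2(\nu-p)$. Jacobi's identity for complementary minors gives

$$\det\widehat W(s)=\kappa\,s^p\,b(s)/a(s),\qquad\kappa>0. \tag{3}$$

The invariant zeros of (2) are the roots of $b$ and $p$ zeros at the origin caused by the velocity output. If $a$ and $b$ are coprime, the model is minimal and these are its transmission zeros.

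For a passive model, $P(s)/s$ has positive definite Hermitian part when $\operatorname{Re}s>0$. Hence $a$ and $b$ are admissible. From now on, $a$ and $b$ denote admissible polynomials of degrees $2\nu$ and $2(\nu-p)$.

### B. The Hermite–Biehler Theorem

We use the following classical result, see [19, Ch. XV].

**Lemma 1.**

1. Let $\alpha$ be a monic complex polynomial of degree $q$ with roots in $\operatorname{Im}z<0$. Write $\alpha=\alpha_0+i\alpha_1$ with real polynomials $\alpha_0,\alpha_1$. Then $\alpha_1/\alpha_0=\sum_{j=1}^q d_j^2/(z-h_j)$ with distinct real $h_j$ and $d_j>0$.
2. Let $a(s)=a_0(s^2)+sa_1(s^2)$ be Hurwitz of degree $2\nu$. Then $a_1(z)/a_0(z)=\sum_{j=1}^\nu d_j^2/(z+k_j)$ with distinct $k_j>0$ and $d_j>0$.

## III. Pole-Zero Placement for Passive MIMO Models

### A. Interlacing Conditions

**Definition 2.** The *mode count* of an admissible polynomial $a$ with roots $\lambda_j$ is

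$$N_a(\omega)=\frac1\pi\sum_j\arg(i\omega-\lambda_j),\qquad \omega>0,\quad a(i\omega)\ne0,$$

where each argument is taken in $[-\pi/2,\pi/2]$.

Without damping, $N_a(\omega)$ is the number of natural frequencies below $\omega$. Damping smooths each unit step. Consider the conditions

$$0\le N_a(\omega)-N_b(\omega)\le p\qquad\text{for all }\omega>0\text{ with }a(i\omega)b(i\omega)\ne0, \tag{I}$$

$$\frac{b(-\sigma)}{b(\sigma)}\ge\frac{a(-\sigma)}{a(\sigma)}\qquad\text{for all }\sigma>0. \tag{R}$$

If all roots are imaginary, (I) is Cauchy interlacing and (R) is trivial.

**Lemma 2.** Every passive model satisfies (I). Every reciprocal model without real poles satisfies (R).

*Proof.* For $\operatorname{Re}s>0$, the Hermitian part of $\widehat W(s)$ is positive definite. The sum of the principal arguments of its eigenvalues is therefore a continuous branch of $\arg\det\widehat W(s)$. It lies in $(-p\pi/2,p\pi/2)$ and vanishes for real $s$. Letting $s\to i\omega$ in (3) gives $|p\pi/2-\pi(N_a-N_b)|\le p\pi/2$, which is (I).

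If the model is reciprocal and has no real poles, then $P(-\sigma)>0$ for all $\sigma>0$, by continuity from $P(0)>0$. Since $P(\sigma)\ge P(-\sigma)$, we have $G^\top P(-\sigma)^{-1}G\ge G^\top P(\sigma)^{-1}G>0$. Taking determinants gives (R). ∎

### B. Compressions of Dissipative Matrices

The converse rests on a Fan–Pall theorem for matrices with imaginary part of rank at most one. For a monic polynomial $\alpha$ with roots $\zeta_j$ in $\operatorname{Im}z\le0$, put

$$\theta_\alpha(z)=\sum_j\arg(z-\zeta_j),\qquad \operatorname{Im}z\ge0,\quad\alpha(z)\ne0,$$

with each argument in $[0,\pi]$.

**Proposition 1.** Let $\alpha,\beta$ be monic complex polynomials of degrees $q$ and $m=q-p\ge0$, where $p\ge1$, with roots in $\operatorname{Im}z\le0$. Suppose that $\varphi=\theta_\alpha-\theta_\beta$ satisfies $0\le\varphi\le p\pi$ on the real line, away from the roots. Suppose also that either

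- (i) $p\ge2$, or
- (ii) $q$ is even and the roots of each polynomial are symmetric under $\zeta\mapsto-\bar\zeta$.

Then there are a Hermitian matrix $H$, a vector $d\in\mathbb R^q$, and $V\in\mathbb R^{q\times m}$ with $V^\top V=I$, such that

$$\alpha(z)=\det(zI-H+idd^\top),\qquad \beta(z)=\det\big(zI-V^\top(H-idd^\top)V\big). \tag{4}$$

One can take $H$ real in case (i), and $iH$ real in case (ii).

The proof is in Appendix A. It realizes $\alpha$ and $\beta$ by two separate systems, which turn out to match each other's moments at $q+m-1$ points. The matrix $V$ is built from the solutions of the two corresponding Sylvester equations.

### C. Passive and Reciprocal Models

**Theorem 1.** Let $1\le p\le\nu$. A passive model of dimension $\nu$ with pole polynomial $a$ and zero polynomial $b$ exists if and only if (I) holds. It can be chosen with $\operatorname{rank}(F_1+F_1^\top)\le1$.

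The proof is in Appendix B. The next theorem treats the symmetric structure of (1).

**Theorem 2.** Let $2\le p\le\nu$.

1. If (I) and (R) hold, there is a reciprocal model of dimension $\nu$ with polynomials $a,b$ and $\operatorname{rank}F_1\le1$.
2. If $a$ has no real roots, a reciprocal model of dimension $\nu$ with polynomials $a,b$ exists if and only if (I) and (R) hold.
3. If $a$ is Hurwitz, $(F_2,F_1,F_0)$ in item 1 can be chosen independently of $b$ and $p$. It is a chain of $\nu$ masses joined by springs, with one end tied to a wall by a spring and a damper.

The proof is in Appendix C. Thus, given damped non-real poles, any zeros that some reciprocal structure attains are attained by one fixed chain, by changing only $G$. For generic data the model is computed as follows.

**Algorithm 1** (reciprocal model with prescribed poles and zeros).

1. Apply Lemma 1(2) to $a$ and $b$. This gives $F_0=\operatorname{diag}(k_j)$ and $d$ for $a$, and $\tilde F_0$ and $\tilde d$ for $b$.
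2. Find the roots $z$ of $a_1b_0-a_0b_1$. Form $\Pi$ and $\tilde\Pi$ with columns $(zI+F_0)^{-1}d$ and $(zI+\tilde F_0)^{-1}\tilde d$.
3. Let the columns of $C$ be a basis of the space (10) in Appendix A, and set $V=\Pi C(\tilde\Pi C)^{-1}$.
4. Take $F_2=I$, $F_1=dd^\top$, and let the columns of $G$ be a basis of $\ker V^\top$.

Positive definite damping corresponds to strict inequalities. Let $\lambda_j$ and $\mu_l$ be the roots of $a$ and $b$, and put

$$\tau_\infty=\sum_l\mu_l-\sum_j\lambda_j,\qquad \tau_0=\sum_l\mu_l^{-1}-\sum_j\lambda_j^{-1}.$$

**Corollary 1.** Let $p\ge2$ and let $a$ have no real roots. A reciprocal model with polynomials $a,b$ and $F_1>0$ exists if and only if $a,b$ are Hurwitz, all inequalities in (I) and (R) are strict, and $\tau_0,\tau_\infty>0$.

The proof is in Appendix D.

**Remark 1.** The polynomial $b$ is also the pole polynomial of the Galerkin projection $V^\top P(s)V$. Hence Theorem 2 describes exactly which poles a Galerkin model can have, when at least two degrees of freedom are removed and only the non-real poles of the original system are known.

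**Remark 2.** If real poles are present, (R) need not hold. Take $P=\operatorname{diag}(s^2+3s+1,\ s^2+s+1,\ s^2+s+1)$ and $G=[e_2\ e_3]$. At $\sigma=1$, the left side of (R) is $-1/5$ and the right side is $-1/45$.

## IV. Moment Matching With Pole-Zero Placement

Replacing $G$ by $GT$ with $T$ invertible does not change $a$ or $b$. Every model of Section III can therefore be made to match the static compliance $W'(0)=B^\top K^{-1}B$. We now impose further moments.

### A. Driving-Point Moments

Let $a$ be Hurwitz and let (I) hold. Put

$$L(\omega)=\max\{N_a-1,\,N_b\},\qquad U(\omega)=\min\{N_a,\,N_b+p-1\}.$$

Let $\mathcal K$ be the set of real polynomials $c$ of degree at most $2\nu-2$ such that

$$c(i\omega)\in\{re^{i\pi\theta}: r\ge0,\ L(\omega)\le\theta\le U(\omega)\}$$

for all $\omega>0$ with $b(i\omega)\neq0$. Since $0\le U-L\le1$, the set $\mathcal K$ is a closed convex cone.

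**Theorem 3.** Let $p\ge2$ and $0\ne\ell\in\mathbb R^p$. As (2) ranges over the passive models with polynomials $a,b$, the function $\ell^\top\widehat W\ell$ ranges exactly over $sc(s)/a(s)$ with $0\ne c\in\mathcal K$.

Consequently, such a model can match the first $r_j$ moments of $\ell^\top W\ell$ at points $s_j$ that are not poles of $W$ or roots of $a$ if and only if the linear equations

$$(sc/a)^{(e)}(s_j)=\ell^\top W^{(e)}(s_j)\ell,\qquad 0\le e<r_j,$$

have a nonzero solution in $\mathcal K$.

The proof is in Appendix E. All poles and zeros are prescribed here, and the dimension is still $\nu$.

### B. Matrix Moments and Derivatives at Harmonic Frequencies

**Theorem 4.** Suppose that a reciprocal model of dimension $\nu$ with $F_1>0$ has polynomials $a,b$, and that $ab$ has simple roots. Let $\omega_1,\dots,\omega_k>0$ be distinct and let $r\in\{1,2\}$. For every system (1) there is a reciprocal model of dimension $\nu+rkp$, with positive definite damping, such that

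1. its pole and zero polynomials are divisible by $a$ and $b$, respectively;
2. its transfer matrix agrees with $W$ at all $\pm i\omega_j$, and for $r=2$ its derivative agrees with $W'$ there.

Its transfer matrix can be made arbitrarily close to that of the given model on any compact subset of $\{\operatorname{Re}s\ge0\}\setminus\{\pm i\omega_j\}$.

The proof is in Appendix F. Corollary 1 supplies the initial model. The added modes are lightly damped and lie near the interpolation points, so Theorem 4 is a feasibility result and gives no error bound near those points.

## V. Example

Let $\nu\ge3$, $p=\nu-1$, $0<\zeta<1$, $\zeta'\ge0$, and

$$a=(s^2+2\zeta s+1)^\nu,\qquad b=s^2+2\zeta's+1.$$

The substitution $\omega\mapsto1/\omega$ exchanges the two inequalities in (I), so it suffices to consider $\omega<1$. With $y=2\omega/(1-\omega^2)$, condition (I) reads $\arctan(\zeta'y)\le\nu\arctan(\zeta y)$ for all $y>0$, the upper bound being automatic. With $y=2\sigma/(1+\sigma^2)$, condition (R) reads $\zeta'y\le\tanh(\nu\operatorname{artanh}\zeta y)$ for $0<y\le1$. Both right-hand sides are concave in $y$, which gives the exact ranges below.

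| Class of models | Attainable $\zeta'$ | $\nu=3,\ \zeta=1/2$ |
|---|---|---|
| Modal damping | $\zeta$ | $1/2$ |
| Reciprocal | $[0,\ \tanh(\nu\operatorname{artanh}\zeta)]$ | $[0,\ 13/14]$ |
| Passive | $[0,\ \nu\zeta]$ | $[0,\ 3/2]$ |

For $\nu=3$ and $\zeta=1/2$, the chain of Theorem 2 is

$$F_2=\operatorname{diag}(6,12,4),\quad F_1=\operatorname{diag}(18,0,0),\quad F_0=\begin{bmatrix}22&-16&0\\-16&19&-3\\0&-3&3\end{bmatrix},$$

with $\det P=288(s^2+s+1)^3$. If $\ker G^\top$ is spanned by $v=(0,1,1)^\top$, then $v^\top Pv=16(s^2+1)$, so $\zeta'=0$. If $v=(13,7,3)^\top$, then $v^\top Pv=234(7s^2+13s+7)$, so $\zeta'=13/14$. No symmetric damping matrix exceeds this value. Gyroscopic forces do, and they can even make the zeros real.

## VI. Conclusion

The poles and zeros of passive MIMO second-order models are characterized by the interlacing of their mode counts. For symmetric damping and non-real poles, one more inequality is needed and a single damper suffices. These results lead to an exact convex test for matching driving-point moments under full pole-zero placement. They also lead to reciprocal models that match matrix moments and derivatives at harmonic frequencies while keeping prescribed poles and zeros.

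Two questions remain open. For reciprocal models with real poles, (I) is necessary and (I) with (R) is sufficient, but we have no exact condition. We also do not know the least dimension at which general matrix moments and a prescribed pole-zero pattern can be attained together.

## Appendices

### A. Proof of Proposition 1

*Step 1: Two realizations.* Suppose first that all roots lie in $\operatorname{Im}z<0$. Expand $w=\alpha_1/\alpha_0$ by Lemma 1(1).

In case (i), take $H=\operatorname{diag}(h_j)$ and $d=(d_j)$. In case (ii), $w$ is odd, so its nonzero poles occur in pairs $\pm h$ with equal weights $d_j^2$. Represent each pair by the block $\left[\begin{smallmatrix}0&ih\\-ih&0\end{smallmatrix}\right]$ and the vector $(\sqrt2d_j,0)^\top$. Represent a pole at $0$ by a $1\times1$ zero block. In both cases

$$\det(zI-H)=\alpha_0(z),\qquad d^\top(zI-H)^{-1}d=w(z),$$

which gives the first identity in (4). Construct $\tilde H,\tilde d,\tilde w$ from $\beta$ in the same way. It suffices to find a real $V$ with

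$$V^\top V=I,\qquad V^\top HV=\tilde H,\qquad V^\top d=\tilde d. \tag{5}$$

For $m=0$ there is nothing to find.

*Step 2: Reduction to generic data.* In (4), the eigenvalues of $H$ are the roots of $\alpha_0$, and $\|d\|^2$ is the coefficient of $z^{q-1}$ in $\alpha_1$. By compactness, the conclusion passes to limits of pairs $(\alpha,\beta)$. We may therefore perturb the data, preserving the symmetry in case (ii).

Put $\Delta=\alpha_1\beta_0-\alpha_0\beta_1$, and let $\tau$ be its coefficient of $z^{q+m-1}$. Locally uniformly in the roots,

$$\varphi(x)=\frac\tau x+O(x^{-2})\ \ (x\to+\infty),\qquad \varphi(x)=p\pi+\frac\tau x+O(x^{-2})\ \ (x\to-\infty). \tag{6}$$

Thus $\tau\ge0$. The function $\varphi$ is bounded, harmonic and nonconstant in the upper half-plane, so $0<\varphi<p\pi$ there. Replace $z$ by $z+i\varepsilon$ in both polynomials. Then all roots lie in $\operatorname{Im}z<0$, we have $0<\varphi<p\pi$ on $\mathbb R$, and $\tau$ increases by $p\varepsilon$. By (6), these strict conditions survive small perturbations.

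Assume $m\geq1$. Move the $h_j$ slightly so that $\alpha_0$ and $\beta_0$ are coprime. This is possible in case (ii), because $\alpha_0$ is then even with simple roots, so $\alpha_0(0)\ne0$.

Finally, multiply $\beta_1$ by a number $t$ close to $1$. The common factor of $\alpha_1\beta_0$ and $\alpha_0\beta_1$ divides $\alpha_1$, whose roots are simple, and $w/\tilde w$ has finitely many critical values. Hence $\alpha_1\beta_0-t\alpha_0\beta_1$ has simple roots for all but finitely many $t$.

We may thus assume that $\Delta$ has a set $Z$ of $q+m-1$ simple roots, called *nodes*. None is a root of $\alpha_0\beta_0$. The set $Z$ is closed under conjugation. At each node, $w=\tilde w$ and $\eta:=\tilde w'-w'\ne0$.

*Step 3: Real nodes.* On $\mathbb R$ we have $\Delta=|\alpha\beta|\sin\varphi$. The real nodes therefore split into the sets

$$Z_k=\{x\in\mathbb R:\varphi(x)=k\pi\},\qquad k=1,\dots,p-1.$$

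Since $\tan\theta_\alpha=w$ and $\tan\theta_\beta=\tilde w$, we have $\varphi'=-\eta/(1+w^2)$ at a real node. Moreover, $\varphi$ runs from $p\pi$ at $-\infty$ to $0$ at $+\infty$. Hence each $Z_k$ has odd size, and $\eta$ has the signs $+,-,\dots,+$ along it.

In case (i), add all non-real nodes to $Z_1$. This is where $p\ge2$ is used. In both cases, write $|Z_k|=2m_k+1$ and $\pi_k(z)=\prod_{\zeta\in Z_k}(z-\zeta)$. The derivative $\pi_k'$ also has the signs $+,-,\dots,+$ along the real points of $Z_k$, so $\eta\pi_k'>0$ there. We can thus choose $\gamma$ on each $Z_k$ with

$$\gamma(z)^2=\frac1{\eta(z)\pi_k'(z)},\qquad\gamma(\bar z)=\overline{\gamma(z)},\qquad\gamma>0\text{ at real nodes}. \tag{7}$$

*Step 4: Two Hermitian forms.* Let $\Pi$ and $\tilde\Pi$ have the columns $x_z=(zI-H)^{-1}d$ and $\tilde x_z=(zI-\tilde H)^{-1}\tilde d$, for $z\in Z$. The resolvent identity gives

$$x_\zeta^*x_z=\frac{w(\bar\zeta)-w(z)}{z-\bar\zeta},\qquad x_\zeta^*Hx_z=z\,x_\zeta^*x_z-w(\bar\zeta),$$

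where the quotient means $-w'(z)$ if $z=\bar\zeta$. Subtract the same identities for $\tilde H$ and use $w=\tilde w$ on $Z$. For $c,f\in\mathbb C^Z$ and $e\in\{0,1\}$, we obtain

$$(\Pi f)^*H^e\,\Pi c-(\tilde\Pi f)^*\tilde H^e\,\tilde\Pi c=\sum_{z\in Z}z^e\eta(z)\overline{f(\bar z)}\,c(z), \tag{8}$$

$$d^\top\Pi c=\tilde d^\top\tilde\Pi c. \tag{9}$$

*Step 5: A subspace on which both forms vanish.* Define

$$\mathcal C=\{c\in\mathbb C^Z:\ c=\gamma g_k\text{ on each }Z_k,\ g_k\in\mathbb C[z],\ \deg g_k<m_k\}. \tag{10}$$

In case (ii), we also require $c=0$ at the nodes in the lower half-plane, and leave $c$ free at those in the upper half-plane. In both cases,

$$\dim\mathcal C=\tfrac12\big(|Z|-(p-1)\big)=m.$$

Let $c,f\in\mathcal C$. By (7), the contribution of $Z_k$ to (8) is $\sum_{z\in Z_k}R(z)/\pi_k'(z)$, for a polynomial $R$ of degree at most $2m_k-1=\deg\pi_k-2$. This is the sum of all residues of $R/\pi_k$, which is zero. In case (ii), each non-real node contributes zero. So (8) vanishes on $\mathcal C$ for $e=0,1$.

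If $c\in\mathcal C$ and $\tilde\Pi c=0$, then (8) with $f=c$ and $e=0$ gives $\Pi c=0$. Using (8) again with arbitrary $f\in\mathbb C^Z$ gives $c=0$. Hence $\tilde\Pi$ maps $\mathcal C$ bijectively onto $\mathbb C^m$. Define $V$ by $V\tilde\Pi c=\Pi c$ for $c\in\mathcal C$. By (8) and (9), $V^*V=I$, $V^*HV=\tilde H$ and $V^*d=\tilde d$.

*Step 6: $V$ is real.* It suffices to find a map $c\mapsto c^\#$ that preserves $\mathcal C$ and satisfies $\overline{\Pi c}=\Pi c^\#$ and $\overline{\tilde\Pi c}=\tilde\Pi c^\#$.

In case (i), take $c^\#(z)=\overline{c(\bar z)}$.

In case (ii), $Z$ is symmetric under $z\mapsto-\bar z$ and $\overline{x_z}=-x_{-\bar z}$, so take $c^\#(z)=-\overline{c(-\bar z)}$. The map $z\mapsto-\bar z$ preserves both open half-planes. Also $\varphi(-x)=p\pi-\varphi(x)$, so $Z_{p-k}=-Z_k$ and $\pi_{p-k}'(-x)=\pi_k'(x)$. Since $\eta$ is even, so is $\gamma$. Hence $\mathcal C$ is preserved, and (5) follows. ∎

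### B. Proof of Theorem 1

Necessity is Lemma 2. For sufficiency, we use the following lemma.

**Lemma 3.** Let $J\in\mathbb R^{2\nu\times2\nu}$ be skew-symmetric, $d\in\mathbb R^{2\nu}$ and $A=J-dd^\top$. Let $[V\ \ \hat B]$ be orthogonal, where $\hat B$ has $p$ columns. Suppose that $A$ and $V^\top AV$ have characteristic polynomials $a$ and $s^pb$. Then $\hat B^\top(sI-A)^{-1}\hat B$ is the transfer matrix of a passive model with polynomials $a,b$ and $\operatorname{rank}(F_1+F_1^\top)\le1$.

*Proof.* The adjugate of $J$ is skew-symmetric, so $\det J=\det(-A)=a(0)\ne0$.

The matrix $V^\top AV$ has negative semidefinite symmetric part, so its eigenvalue $0$ is semisimple. Its kernel has dimension $p$, and each $v$ in the kernel satisfies $d^\top Vv=0$. Let $\mathcal U$ be the image of this kernel under $V$. Then $\mathcal U\perp d$ and $V^\top J\mathcal U=0$. By dimension, $J\mathcal U=\operatorname{im}\hat B$, which is orthogonal to $\mathcal U$.

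It follows that the symplectic form $x^\top Jy$ vanishes on $\mathcal U+\mathbb RJ^{-1}d$. Extend this subspace to a Lagrangian subspace $\mathcal L$, of dimension $\nu$. Then $\mathcal L^\perp=J\mathcal L$ contains $d$ and $\operatorname{im}\hat B$. In an orthonormal basis adapted to $\mathcal L\oplus\mathcal L^\perp$,

$$A=\begin{bmatrix}0&E^\top\\-E&-F_1\end{bmatrix},\qquad\hat B=\begin{bmatrix}0\\G\end{bmatrix},$$

where $E$ is invertible and $F_1+F_1^\top\ge0$ has rank at most one.

Take $F_2=I$ and $F_0=EE^\top$. Then $\det P=a$ and $\widehat W=\hat B^\top(sI-A)^{-1}\hat B$. Jacobi's identity gives $\det\widehat W=s^pb/a$, so the zero polynomial is $b$ by (3). ∎

Now assume (I). Let $\alpha$ and $\beta$ be the monic polynomials whose roots are $i$ times those of $a$ and $s^pb$. For $\omega>0$,

$$\varphi(-\omega)=\pi\big(N_a(\omega)-N_b(\omega)\big),\qquad\varphi(\omega)=p\pi-\varphi(-\omega).$$

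Thus Proposition 1(ii) applies with $q=2\nu$. Put $J=-iH$ and $z=is$ in (4). The hypotheses of Lemma 3 hold, and the theorem follows. ∎

### C. Proof of Theorem 2

*Item 1.* Write $a=a_0(s^2)+sa_1(s^2)$ and $\alpha=a_0+ia_1$, and define $\beta$ from $b$ in the same way. Factor $a=a^\circ\prod_j(s^2+\omega_j^2)$ with $a^\circ$ Hurwitz. Then $\alpha=\alpha^\circ\prod_j(z+\omega_j^2)$.

By Lemma 1(2), $a_1^\circ/a_0^\circ$ has nonpositive imaginary part for $\operatorname{Im}z\ge0$. Hence the roots of $\alpha^\circ$ lie in $\operatorname{Im}z<0$. Also, all roots of $a_0$ are negative. The same holds for $b$. We now verify that $0\le\varphi\le p\pi$.

For $z=\sigma^2\ge0$, we have $\theta_\alpha=\arctan(a_1/a_0)\in[0,\pi/2)$ and

$$\frac{a(-\sigma)}{a(\sigma)}=\frac{1-\sigma\tan\theta_\alpha}{1+\sigma\tan\theta_\alpha}.$$

So (R) gives $0\le\varphi<\pi/2$ on $[0,\infty)$.

For $z=-\omega^2<0$, let $T_\omega(\theta)$ be the continuous argument of $\cos\theta+i\omega\sin\theta$ with $T_\omega(0)=0$. It is strictly increasing, and $T_\omega(\theta+\pi)=T_\omega(\theta)+\pi$. We claim that

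$$\pi N_a(\omega)=T_\omega\big(\theta_\alpha(-\omega^2)\big).$$

For $a^\circ$, both sides are continuous arguments of $a^\circ(i\omega)$ that tend to $0$ as $\omega\to0$. Each factor $s^2+\omega_j^2$ adds $\pi$ to both sides when $\omega>\omega_j$, and nothing when $\omega<\omega_j$. This proves the claim, which holds for $b$ as well. So (I) gives $0\le\varphi\le p\pi$ on $(-\infty,0)$.

Apply Proposition 1(i) with $q=\nu$, and put $F_0=-H$. The determinant $\det(zI+F_0+y\,dd^\top)$ is affine in $y$ and has real coefficients. By (4), it equals $a_0(z)+ya_1(z)$. Its compression by $V$ likewise equals $b_0(z)+yb_1(z)$. Taking $y=0$ shows that $F_0>0$. Taking $(z,y)=(s^2,s)$ shows that $P=s^2I+s\,dd^\top+F_0$ has polynomials $a,b$ when the columns of $G$ are a basis of $\ker V^\top$.

*Item 2* follows from item 1 and Lemma 2.

*Item 3.* If $a$ is Hurwitz, no eigenvector of $F_0$ is orthogonal to $d$, so $d$ is cyclic. The Lanczos process gives an orthonormal basis in which $d=\|d\|e_1$ and $F_0$ is tridiagonal with negative off-diagonal entries. This form is determined by $d^\top(zI+F_0)^{-1}d=a_1/a_0$, hence by $a$.

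By the cofactor formula, $v=F_0^{-1}e_1$ has positive entries. Congruence by $\operatorname{diag}(v)$ gives a diagonal mass matrix and a damping matrix supported on the $(1,1)$ entry. The stiffness matrix stays tridiagonal with negative off-diagonal entries, and its row sums become $(v_1,0,\dots,0)$. This is the stated chain. ∎

### D. Proof of Corollary 1

Let $F_1>0$. Then $a,b$ are Hurwitz, $\widehat W(i\omega)$ has positive definite Hermitian part, and $P(\sigma)>P(-\sigma)$. So the inequalities in the proof of Lemma 2 are strict. In coordinates with $F_2=I$ and $V^\top V=I$, we have $\tau_\infty=\operatorname{tr}F_1-\operatorname{tr}V^\top F_1V>0$. Coordinates with $F_0=I$ give $\tau_0>0$ in the same way.

Conversely, assume the strict conditions. The function $\pi(N_a-N_b)$ equals $\tau_0\omega+O(\omega^2)$ near $0$, and $p\pi-\tau_\infty/\omega+O(\omega^{-2})$ near $\infty$. The logarithm of the ratio of the two sides of (R) equals $2\tau_0\sigma+O(\sigma^2)$ near $0$, and $2\tau_\infty/\sigma+O(\sigma^{-2})$ near $\infty$. These expansions are locally uniform in the roots.

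Hence $a(s-\varepsilon)$ and $b(s-\varepsilon)$ satisfy (I) and (R) for small $\varepsilon>0$. Theorem 2 gives a model $P_\varepsilon$ for them with $F_2=I$. Then $P(s)=P_\varepsilon(s+\varepsilon)$ has polynomials $a,b$ and three positive definite coefficients. ∎

### E. Proof of Theorem 3

*Necessity.* Given a model, let $c_1$ be the zero polynomial of the one-port model with input vector $G\ell$. By (3), $\ell^\top\widehat W\ell=\kappa sc_1/a$ with $\kappa>0$. Since $\ker G^\top$ has codimension $p-1$ in $\ker(G\ell)^\top$, Lemma 2 applies twice and gives

$$0\le N_a-N_{c_1}\le1,\qquad0\le N_{c_1}-N_b\le p-1. \tag{11}$$

Hence $\kappa c_1\in\mathcal K$.

*Sufficiency.* Let $0\ne c\in\mathcal K$. The strictly proper function $sc/a$ has nonnegative real part on the imaginary axis and no poles in $\operatorname{Re}s\ge0$, so it is positive real. It therefore has no zeros in $\operatorname{Re}s>0$, and its zeros at $0$ and $\infty$ are simple. Thus $c=\kappa c_1$, where $\kappa>0$ and $c_1$ is admissible of degree $2\nu-2$.

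As in Lemma 2, $N_a-1\le N_{c_1}\le N_a$. The angle $\theta$ in the definition of $\mathcal K$ lies in the same interval and equals $N_{c_1}$ modulo $2$. So $\theta=N_{c_1}$, and (11) holds.

We need a uniqueness fact. A real pair $(J,d)$ with $J$ skew-symmetric is determined up to orthogonal equivalence by

$$\det(sI-J+dd^\top)=\det(sI-J)\big(1+d^\top(sI-J)^{-1}d\big).$$

Indeed, separating even and odd parts gives the spectrum of $J$ and all numbers $d^\top J^kd$. These determine the pair on the Krylov space of $d$. They also determine the spectrum of the skew-symmetric restriction of $J$ to the orthogonal complement.

As in Appendix B, Proposition 1(ii) gives $(J,d,V_1)$ for the polynomials $(a,sc_1)$, and $(J_2,d_2,V_2)$ for $(c_1,s^{p-1}b)$. The pairs $(V_1^\top JV_1,V_1^\top d)$ and $(J_2\oplus0,d_2\oplus0)$ both correspond to $sc_1$. After an orthogonal change of the columns of $V_1$, they are equal.

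Put $V=V_1(V_2\oplus1)$. Then $V^\top(J-dd^\top)V$ has characteristic polynomial $s^pb$. Complete $V$ to an orthogonal matrix $[V\ \ \hat B]$ whose first added column is normal to $\operatorname{im}V_1$. By Lemma 3 and Jacobi's identity, we obtain a passive model with polynomials $a,b$ and $\widehat W_{11}=sc_1/a$. Finally, replace $G$ by $GT$, where $T$ is invertible and $T\ell=\sqrt\kappa\,e_1$. ∎

### F. Proof of Theorem 4

*Step 1: The poles and zeros can be moved independently.* For each root $\lambda$ of $a$, choose $x_\lambda\ne0$ with $P(\lambda)x_\lambda=0$. For each root $\mu$ of $b$, choose $0\ne y_\mu\in\ker G^\top$ with $V^\top P(\mu)y_\mu=0$. Under a symmetric variation $\dot P$ of $P$, these simple roots vary by nonzero multiples of $x_\lambda^\top\dot P(\lambda)x_\lambda$ and $y_\mu^\top\dot P(\mu)y_\mu$. A linear relation among these functionals implies

$$\sum_\lambda c_\lambda\lambda^ex_\lambda x_\lambda^\top+\sum_\mu c_\mu\mu^ey_\mu y_\mu^\top=0,\qquad e=0,1.$$

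Multiply by $G$ on the right, which removes the second sum. The stacked vectors $(x_\lambda;\lambda x_\lambda)$ are independent, being eigenvectors of a companion matrix for distinct eigenvalues. Also $x_\lambda^\top G\ne0$, because $b(\lambda)\ne0$. So all $c_\lambda$ vanish. The independence of the vectors $(y_\mu;\mu y_\mu)$ then gives $c_\mu=0$. Hence $(F_2,F_1,F_0)\mapsto(a,b)$ is a submersion at the given model.

*Step 2: Corrections at one frequency.* Put $X=\widehat W/s$ and $X_\star=W/s$. At $s=i\omega_j$, both are complex symmetric with negative definite imaginary part. After scaling $G$ by a factor arbitrarily close to $1$, we may assume that $\Lambda=X_\star-X$ is invertible at every $i\omega_j$. At such a point, define

$$\Theta=\begin{bmatrix}X+X\Lambda^{-1}X&-X\Lambda^{-1}\\-\Lambda^{-1}X&\Lambda^{-1}\end{bmatrix}.$$

For $v=(u;X_\star u)$ with $u\neq0$, we have $\Theta v=(0;u)$, so $\operatorname{Im}(v^*\Theta v)>0$. The real symmetric matrix $\operatorname{Im}\Theta$ therefore has at least $p$ positive eigenvalues. Choose real $p\times p$ matrices $U_j,T_j$ such that

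$$Z_j^0=\begin{bmatrix}U_j\\T_j\end{bmatrix}^\top\Theta\begin{bmatrix}U_j\\T_j\end{bmatrix}$$

has positive definite imaginary part. By adding a small multiple of $I$ to $T_j$, we also make $\Gamma_j=T_j-XU_j$ invertible at $i\omega_j$. For complex symmetric $Z$, put

$$\Phi_j(Z)=X+\Gamma_j(Z-U_j^\top XU_j)^{-1}\Gamma_j^\top.$$

Since $Z_j^0-U_j^\top XU_j=\Gamma_j^\top\Lambda^{-1}\Gamma_j$, we have $\Phi_j(Z_j^0)=X_\star(i\omega_j)$. The derivative $D\Phi_j(Z_j^0)$ is invertible on symmetric matrices.

*Step 3: The enlarged model.* For each $j$, add $p$ coordinates with diagonal block $(s^2+\omega_j^2)I+\varepsilon(K_j+sD_j)$, where $K_j,D_j$ are real symmetric. Couple them to $\xi$ by the stiffness block $\sqrt\varepsilon\,GU_j$, and give them the input block $\sqrt\varepsilon\,T_j^\top$.

If $r=2$, add $p$ more coordinates with block $(s^2+\omega_j^2)I+\varepsilon(K_j'+sD_j')$. Couple them only to the preceding ones, by the stiffness block $\varepsilon\delta I$.

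Eliminating the new coordinates from the bordered system matrix leaves

$$\begin{bmatrix}P&G\\G^\top&0\end{bmatrix}-\sum_j\begin{bmatrix}GU_j\\T_j\end{bmatrix}Z_j(s)^{-1}\begin{bmatrix}GU_j\\T_j\end{bmatrix}^\top, \tag{12}$$

$$Z_j(s)=\frac{s^2+\omega_j^2}\varepsilon I+K_j+sD_j-\delta^2\Big(\frac{s^2+\omega_j^2}\varepsilon I+K_j'+sD_j'\Big)^{-1}.$$

The last term is absent if $r=1$. Away from $\pm i\omega_j$, the matrix $Z_j(s)^{-1}$ is analytic in $\varepsilon$ and vanishes at $\varepsilon=0$.

Take as unknowns $(F_2,F_1,F_0)$, the matrices $Z_j=Z_j(i\omega_j)$ and, if $r=2$, the matrices $Y_j=K_j'+i\omega_jD_j'$. The base point consists of the given model, $Z_j=Z_j^0$ and $Y_j=i\delta I$. Fix $\delta>0$ so small that $\operatorname{Im}Z_j^0>\delta I$ for all $j$. Then $D_j>0$ and $D_j'>0$ near the base point.

Let $sX_\varepsilon(s)$ be the transfer matrix of the enlarged model. We impose three groups of equations.

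1. The poles and zeros near the roots of $a$ and $b$ equal those roots.
2. $X_\varepsilon(i\omega_j)=X_\star(i\omega_j)$ for all $j$.
3. If $r=2$, then $\varepsilon\big(X_\varepsilon'(i\omega_j)-X_\star'(i\omega_j)\big)=0$ for all $j$.

By (12), all three groups extend analytically to $\varepsilon=0$. There, the first group involves only $(F_2,F_1,F_0)$. The second becomes $\Phi_j(Z_j)=X_\star(i\omega_j)$. The third becomes

$$2i\omega_j\,D\Phi_j(Z_j)\big[I+\delta^2Y_j^{-2}\big]=0.$$

All of them hold at the base point. The Jacobian is block triangular. Its diagonal blocks are surjective by Step 1, by Step 2, and because $Y\mapsto Y^{-2}$ has an invertible derivative at $i\delta I$.

The implicit function theorem gives solutions for all small $\varepsilon>0$, which tend to the base point. The mass and damping matrices are then positive definite. So is the stiffness matrix, whose limit is block diagonal with blocks $F_0$ and $\omega_j^2I$. The conditions at $-i\omega_j$ follow by conjugation, and the last claim of the theorem follows from (12). ∎
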